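# On the unimodality of the likelihood with the λ-exponential family: sharp bounds and Cauchy rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Over an exponential family, every solution of the likelihood equation maximizes the likelihood. Some heavy-tailed λ-exponential families share this property, which we call unimodality. We give necessary and sufficient conditions for it, for every $\lambda<0$, and show that it is very restrictive. A smooth unimodal family with $n$ parameters on a compact manifold of dimension $d$ must satisfy
$$|\lambda|\le\frac{2n-d}{d(n+1)}.$$
Equality holds exactly for the Cauchy families on the spheres, on the real, complex and quaternionic projective spaces, and on the octonionic plane. No symmetry is assumed. For analytic statistics on a connected manifold, unimodality also forces $n\le d(d+3)/2$, however close $\lambda$ is to zero. On $\mathbb R^d$, it is destroyed by adding any smooth statistic to the Student family. Finally, we prove that reweighted moment matching converges globally on every unimodal family.

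## 1 Introduction

Maximum likelihood estimation over an exponential family reduces to matching moments. This holds for any sufficient statistics, so a model can be enriched without losing the optimality condition. The λ-exponential family [20] is a deformation of the exponential family, which provides heavy tails when $\lambda<0$. It is natural to ask whether it offers the same freedom.

Guilmeau, Chouzenoux and Elvira [9] showed that it does for variational inference, where matching escort moments minimizes a Rényi divergence. For maximum likelihood estimation, their condition only optimizes a bound, and they suggest combining it with exact methods. Tian, Wong, Yang and Zhang [18] then wrote the exact likelihood equation as a *reweighted* moment-matching condition. They proved that the associated fixed-point iteration increases the likelihood, and left the uniqueness of its fixed point open.

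Global optimality is known for particular families. These include the Cauchy distributions [5], the Student distributions with $\nu\ge1$ degrees of freedom [14], the real and complex angular Gaussian distributions [2], and the spherical Cauchy distributions [6, 13]. These results are explained by geodesic convexity on a symmetric space [2, 8, 17]. Uniqueness can fail for Student distributions with $\nu<1$ [15]. To our knowledge, $(i)$ no criterion covers general λ-exponential families, $(ii)$ no obstruction valid for arbitrary statistics is known, and $(iii)$ it is not known whether the symmetry of the above examples is ever forced.

Call a family *unimodal* if, for every sample, every stationary point of the likelihood is a global maximizer. We obtain the following results for $\lambda<0$.

- $(i)$ Unimodality is equivalent to a variance inequality, to a convexity property of the Rényi entropy, and to the domination of geometric means of densities (Theorem 1).
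- $(ii)$ It imposes sharp universal bounds on $|\lambda|$ and on the number of parameters (Theorem 2).
- $(iii)$ The families attaining the bound on $|\lambda|$ are the Cauchy families of the simple Euclidean Jordan algebras (Theorem 3). This is our main result. A property of the likelihood equation thus determines both the sample space and the distributions.
- $(iv)$ On unimodal families, the iteration of [18] reaches the supremum of the likelihood from any initialization. Every other family has weighted samples with several fixed points (Proposition 3).

Section 2 contains background material. Section 3 gives the criterion, the example of the Cauchy families, and a local analysis. Section 4 applies these tools to maximum likelihood estimation and compares the results with earlier work. Section 5 treats concrete models, and Section 6 concludes.

## 2 Preliminaries

#### Notation

We write $p(f)=\int f\,dp$, and use the same letter for a distribution and its density. The space $\mathcal S^d$ of symmetric matrices carries the trace scalar product. Smooth means $C^\infty$, and manifolds have no boundary.

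### 2.1 The λ-exponential family

Fix $\lambda<0$, and set $s=-1/\lambda$ and $\alpha=1-\lambda$.

**Assumption 1.** The space $X$ is compact and metric, and $m$ is a finite measure with support $X$. The statistic $T:X\to\mathbb R^n$ is continuous and injective, and $V=\operatorname{span}(1,T_1,\dots,T_n)$ has dimension $n+1$. Observations range over a dense subset $\mathcal X\subset X$.

**Definition 1.** Let $C=\{\theta\in V:\theta>0\text{ on }X\}$. The *λ-exponential family* $\mathcal Q_\lambda$ consists of the densities
$$q_\theta=\theta^{-s}/Z(\theta),\qquad Z(\theta)=\int\theta^{-s}dm,\qquad\theta\in C.$$

Translate $T$ so that $0\in\operatorname{conv}T(X)$. Each $\theta\in C$ is then a positive multiple of exactly one function $1+\lambda\langle\vartheta,T\rangle$, which gives the parametrization of [9, 20].

**Remark 1.** Compactness is a normalization. On a non-compact sample space, suppose that some positive $\theta_*\in V$ has $Z(\theta_*)<\infty$ and that all $v/\theta_*$, $v\in V$, are bounded. This holds whenever the set of parameters with full support has an interior point. Replace $V$ by $V/\theta_*$ and $m$ by $\theta_*^{-s}m$, and let $X$ be the closure of the range of the new statistic. The likelihood changes by a factor independent of $\theta$. For Student distributions on $\mathbb R^d$, the choice $\theta_*=1+|x|^2$ gives $X=\mathbb{RP}^d$.

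### 2.2 The likelihood equation

Set $F=s^{-1}\log Z$. This function is analytic on $C$. For $v\in V$ and $f=v/\theta$,
$$DF(\theta)[v]=-q_\theta(f),\qquad D^2F(\theta)[v,v]=(1+s)\operatorname{Var}_{q_\theta}(f)+q_\theta(f)^2.\tag{2.1}$$
In particular, $D^2F$ is positive definite.

For a probability measure $p$ on $X$, maximizing $p(\log q_\theta)$ amounts to minimizing the scale-invariant function
$$\ell_p(\theta)=F(\theta)+p(\log\theta).$$
We say that $\theta$ is *stationary for $p$* if $D\ell_p(\theta)=0$, that is,
$$p(v/\theta)=q_\theta(v/\theta)\qquad\forall v\in V.\tag{2.2}$$
At such a point,
$$D^2\ell_p(\theta)[v,v]=D^2F(\theta)[v,v]-p(f^2)=(1+s)\operatorname{Var}_{q_\theta}(f)-\operatorname{Var}_p(f).\tag{2.3}$$

Let $q_\theta^{(\alpha)}\propto q_\theta^\alpha\propto\theta^{-s-1}$ be the escort distribution. For the empirical measure of $x_1,\dots,x_N$, Equation (2.2) is the condition of [18]:
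$$q_\theta^{(\alpha)}(T)=\frac{\sum_iT(x_i)/\theta(x_i)}{\sum_i1/\theta(x_i)}.$$

**Definition 2.** The family $\mathcal Q_\lambda$ is *unimodal* if, for the empirical measure $p$ of every finite sample in $\mathcal X$, every solution of (2.2) minimizes $\ell_p$ over $C$.

### 2.3 Euclidean Jordan algebras

We use the following facts from [7]. A *Euclidean Jordan algebra* $J$ is a commutative unital algebra on a Euclidean space whose multiplication operators $L_a$ are symmetric and satisfy $L_aL_{a^2}=L_{a^2}L_a$. Its rank $r$ is the degree of the minimal polynomial on a dense open set.

Every element can be written $a=\sum_{i=1}^rt_ic_i$, where the $c_i$ are orthogonal primitive idempotents summing to the unit. Then $\operatorname{tr}a=\sum t_i$ is linear and $\det a=\prod t_i$ is a polynomial. We use the scalar product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$, for which $\nabla\log\det a=a^{-1}$. The elements with all $t_i>0$ form an open self-dual cone $\Omega$. The algebra is a direct sum of simple ideals.

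If $J$ is simple and $r\ge2$, then $\dim J=r+\beta r(r-1)/2$ for an integer $\beta\ge1$. The primitive idempotents form a compact homogeneous manifold $\mathcal M$ of dimension $\beta(r-1)$, with invariant probability measure $dc$. For $c\in\mathcal M$, the function $t\mapsto\det(a+tc)$ is affine. Finally,
$$\int_{\mathcal M}\langle\theta,c\rangle^{-\beta r/2}dc=(\det\theta)^{-\beta/2},\qquad\theta\in\Omega.\tag{2.4}$$
This is the Laplace transform of the rank-one Riesz measure [7, Chapter VII], written in polar coordinates.

## 3 Structural results on the λ-exponential family

We first characterize unimodality, then treat the Cauchy families, and finally derive local consequences. Assumption 1 is in force throughout.

### 3.1 Duality and a criterion for unimodality

Let $\delta_x\in V^*$ denote evaluation at $x$, and let $K$ be the convex cone generated by these functionals. It is closed, and its interior consists of the functionals that are positive on $\overline C\setminus\{0\}$. We call $\mathcal Q_\lambda$ *steep* if $\int\theta^{-s-1}dm=\infty$ for all $\theta\in\partial C$. This holds in particular when $Z=\infty$ on $\partial C$.

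**Lemma 1.** Suppose that $\mathcal Q_\lambda$ is steep. For $\eta\in\operatorname{int}K$, the minimum
$$\Phi(\eta)=\min_{\theta\in C}\,F(\theta)+\eta(\theta)$$
is attained at a unique point $\theta(\eta)$, characterized by $\eta=q_\theta(\cdot/\theta)$. The function $\Phi$ is analytic, and
$$D\Phi(\eta)=\theta(\eta),\quad D^2\Phi(\eta)=-D^2F(\theta(\eta))^{-1},\quad\eta(\theta(\eta))=1,\quad\Phi(t\eta)=\Phi(\eta)+\log t.$$

*Proof.* The function $F+\eta$ is lower semicontinuous on $\overline C$ by Fatou's lemma. It is coercive because $F(\theta)\ge-\log\|\theta\|_\infty+\text{const}$. At a boundary point where it is finite, steepness makes its derivative in the direction of the constant function $1$ equal to $-\infty$. The minimum is therefore attained in $C$. The other claims follow from (2.1), the analytic inverse function theorem, and $F(t\theta)=F(\theta)-\log t$. ∎

When $\eta(1)=1$, the density $q_{\theta(\eta)}$ has escort moments $\eta$, and its Rényi entropy of order $\alpha$ is $s(\Phi(\eta)-1)$.

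Call $x_1,\dots,x_N\in X$ *admissible* if $\sum_i\delta_{x_i}\in\operatorname{int}K$. For such points, define
$$\eta_u=\sum_ie^{u_i}\delta_{x_i},\qquad G(u)=\Phi(\eta_u),\qquad u\in\mathbb R^N.$$
With $\theta=\theta(\eta_u)$, we have $\partial_iG(u)=e^{u_i}\theta(x_i)$. These weights form a probability measure on the points $x_i$, and $\theta$ is stationary for it.

Now let $p$ be a probability measure giving weights $p_i>0$ to these points, and set
$$\Lambda(\theta,u)=F(\theta)+\eta_u(\theta)-\langle p,u\rangle.$$
Then
$$\min_\theta\Lambda=G(u)-\langle p,u\rangle=:g(u),\qquad\min_u\Lambda=\ell_p(\theta)+\kappa_p,\tag{3.1}$$
where $\kappa_p=1-\sum p_i\log p_i$. The second minimum is attained at $u_i=\log(p_i/\theta(x_i))$. This formula is a bijection between the stationary points of $\ell_p$ and those of $g$. By (3.1), it matches their global minimizers.

**Theorem 1.** The following statements are equivalent.

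- $(i)$ The family $\mathcal Q_\lambda$ is unimodal.
- $(ii)$ For every probability measure $p$ on $X$, every stationary point minimizes $\ell_p$.
- $(iii)$ Whenever $\theta$ is stationary for a probability measure $p$ on $X$,
$$\operatorname{Var}_p(v/\theta)\le(1-1/\lambda)\operatorname{Var}_{q_\theta}(v/\theta)\qquad\forall v\in V.$$
- $(iv)$ The family is steep, and $G$ is convex for all admissible points.
- $(v)$ For all $q_0,q_1\in\mathcal Q_\lambda$, some $q\in\mathcal Q_\lambda$ satisfies $q\ge\sqrt{q_0q_1}$ on $X$.

*Proof.* $(i)\Rightarrow(ii)$. Suppose that $\theta$ is stationary for $p$ and that $\ell_p(\theta')<\ell_p(\theta)$. By Carathéodory's theorem, we may take $p$ finitely supported. The same theorem gives a finitely supported $p_0$ under which the functions of $V/\theta$ have the same means and covariances as under $q_\theta$. Then $\theta$ is stationary for every $p_t=(1-t)p_0+tp$.

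Restrict $\ell_{p_t}$ to an affine hyperplane through $\theta$ that is transversal to its ray. By (2.3), the Hessian at $\theta$ is positive definite for $t=0$. Its determinant is a polynomial in $t$. We can thus choose $t$ near $1$ so that the Hessian is invertible and $\ell_{p_t}(\theta')<\ell_{p_t}(\theta)$.

By the implicit function theorem, this non-optimal stationary point persists under small changes of the weights and atoms. Taking rational weights and atoms in $\mathcal X$ contradicts $(i)$.

$(ii)\Rightarrow(iii)$. This follows from (2.3).

$(iii)\Rightarrow(iv)$. Suppose that $\theta\in\partial C$ has $\int\theta^{-s-1}dm<\infty$, and let $\theta(x)=0$. As $\tau\downarrow0$, the functional $q_{\theta+\tau}(\cdot/(\theta+\tau))$ converges to a point of $\operatorname{int}K$. For small $\tau$, it is therefore represented by a measure $\mu_\tau\ge\varepsilon\delta_x$, with $\varepsilon>0$ fixed.

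The point $\theta+\tau$ is stationary for the probability measure $p=(\theta+\tau)\mu_\tau$. For $f=1/(\theta+\tau)$, we have $p(f^2)\ge\varepsilon/\tau$, whereas $q_{\theta+\tau}(f^2)=o(1/\tau)$ by dominated convergence. This contradicts $(iii)$, so the family is steep.

Fix $u$, and let $\theta=\theta(\eta_u)$ and $p=\nabla G(u)$. For $a\in\mathbb R^N$, put $\zeta=\sum_ia_ie^{u_i}\delta_{x_i}$. Lemma 1 gives
$$D^2G(u)[a,a]=\sum_ip_ia_i^2-\sup_{v\ne0}\frac{\zeta(v)^2}{D^2F(\theta)[v,v]}.$$
By the Cauchy–Schwarz inequality, $\zeta(v)^2\le(\sum p_ia_i^2)\,p(v^2/\theta^2)$. By $(iii)$ and (2.3), $p(v^2/\theta^2)\le D^2F(\theta)[v,v]$. Hence $G$ is convex.

$(iv)\Rightarrow(i)$. A sample having a stationary point is admissible, by (2.2). Since $g$ is convex, the claim follows from (3.1).

$(ii)$ and $(iv)$ $\Rightarrow(v)$. Write $q_j=\theta_j^{-s}$, so that $F(\theta_j)=0$, and let $h=\sqrt{\theta_0\theta_1}$. Minimize $F$ over the compact set $\{\theta\in V:0\le\theta\le h\}$. Small positive constants are strictly feasible. Moving towards one of them and using steepness shows that the minimizer $\theta$ lies in $C$.

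The Karush–Kuhn–Tucker conditions represent $-DF(\theta)$ by a non-negative measure $\mu$ on $\{\theta=h\}$. Thus $\theta$ is stationary for the probability measure $p=\theta\mu$, and
$$F(\theta)+p(\log h)=\ell_p(\theta)\le\tfrac12\big(\ell_p(\theta_0)+\ell_p(\theta_1)\big)=p(\log h).$$
Therefore $Z(\theta)\le1$, and $q_\theta\ge h^{-s}$.

$(v)\Rightarrow(i)$. Let $\theta_0$ be stationary for $p$, let $\theta_1\in C$, and normalize both so that $F=0$. Iterating $(v)$ gives, for $t=2^{-j}$, a point $\theta_t\le\theta_0^{1-t}\theta_1^t$ with $F(\theta_t)=0$. Hence
$$\ell_p(\theta_t)-\ell_p(\theta_0)\le t\big(\ell_p(\theta_1)-\ell_p(\theta_0)\big).\tag{3.2}$$
We have $\theta_t/\theta_0\le1+O(t)$ uniformly, and $q_{\theta_0}(\theta_t/\theta_0)\ge1$ by convexity of $F$. It follows that $q_{\theta_0}(|\theta_t/\theta_0-1|)=O(t)$, so $\theta_t-\theta_0=O(t)$ in $V$. By stationarity, the left-hand side of (3.2) is $O(t^2)$. Thus $\ell_p(\theta_1)\ge\ell_p(\theta_0)$. ∎

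### 3.2 The example of Cauchy families

**Definition 3.** The *Cauchy family* of a simple Euclidean Jordan algebra $J$ of rank $r\ge2$ is given by $X=\mathcal M$, $m=dc$, $V=\{\langle a,\cdot\rangle:a\in J\}$ and $s=\beta r/2$. Its densities are
$$q_\theta(c)=(\det\theta)^{\beta/2}\langle\theta,c\rangle^{-\beta r/2},\qquad\theta\in\Omega.$$

The classification of these algebras [7, 12] gives the following list, where $d=\dim\mathcal M=\beta(r-1)$.

| $\mathcal M$ | $r$ | $\beta$ | $n$ | $\lambda$ |
|---|---|---|---|---|
| $\mathbb S^d$ | $2$ | $d$ | $d+1$ | $-1/d$ |
| $\mathbb{RP}^{r-1}$ | $\ge3$ | $1$ | $r(r+1)/2-1$ | $-2/r$ |
| $\mathbb{CP}^{r-1}$ | $\ge3$ | $2$ | $r^2-1$ | $-1/r$ |
| $\mathbb{HP}^{r-1}$ | $\ge3$ | $4$ | $r(2r-1)-1$ | $-1/(2r)$ |
| $\mathbb{OP}^2$ | $3$ | $8$ | $26$ | $-1/12$ |

In an affine chart, the second row is the usual multivariate Cauchy family. The next statement belongs to the known theory [2, 8, 17]. We include a short proof.

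**Proposition 1.** Every Cauchy family is unimodal and satisfies $|\lambda|=\frac{2n-d}{d(n+1)}$.

*Proof.* By (2.4), the family is steep and $\Phi=r^{-1}\log\det+\text{const}$. The polynomial $\det(\sum w_ic_i)$ is homogeneous of degree $r$ and affine in each $w_i$. For $|I|=r$, its coefficient of $\prod_{i\in I}w_i$ is $\det(\sum_{i\in I}c_i)\ge0$. Thus $rG$ is the logarithm of a positive combination of exponentials, and is convex. Theorem 1 applies. The identity follows from $n+1=r(d+2)/2$. ∎

### 3.3 Technical results at a peak point

Let $O\subset X$ be an open subset that is a smooth manifold. A *peak function* at $x\in O$ is a non-negative $\theta\in V$ that vanishes only at $x$ and has a positive definite Hessian there. If one exists, we call $x$ a *peak point*.

**Assumption 2.** Some open subset $O\subset X$ is a smooth manifold of dimension $d\ge1$. On $O$, the statistic $T$ is a smooth immersion and $m$ has a positive continuous density. Moreover, $O$ contains a peak point.

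**Remark 2.** When $O=X$ is a compact manifold, a peak point always exists. Indeed, if $x$ maximizes $|T|$, then $\langle T(x),T(x)-T\rangle\ge\frac12|T-T(x)|^2$.

Set
$$\nu=2s-d.$$
For a Student family, this is the number of degrees of freedom.

Let $V_j(x)$ be the space of $v\in V$ whose derivatives of order less than $j$ vanish at $x$. Since $T$ is an immersion, $\dim V_2(x)=n-d$, and there are local coordinates $y_1,\dots,y_d\in V$ centred at $x$. For $v\in V_2(x)$, write $v=y^\top A_vy+O(|y|^3)$.

At a peak point, we fix a peak function $\theta_0$ and change coordinates linearly so that $A_{\theta_0}=I$. We then define
$$\mathcal A=\{A_v:v\in V_2(x)\}\subset\mathcal S^d,$$
and denote by $\Pi$ the orthogonal projection onto $\mathcal A$.

Peak points form an open set. Indeed, subtracting from $\theta_0$ its affine Taylor polynomial in $y$ at a nearby point gives a peak function there.

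**Lemma 2.** Let $\mathcal Q_\lambda$ be unimodal under Assumption 2, and let $x$ be a peak point.

- $(i)$ We have $\nu>0$. Every $p$ that has a stationary point satisfies $p(\{x\})\le\nu/(2s)$.
- $(ii)$ Let $\theta_0,\theta_1$ be peak functions at $x$ with matrices $A_0,A_1$. Let $z_0,z_1\in\mathbb R^d$ and $R_j(y)=1+(y-z_j)^\top A_j(y-z_j)$. There exist $\zeta\in V_2(x)$ and a quadratic polynomial $R$ with leading matrix $B=A_\zeta\succ0$ such that
$$0\le\zeta\le\sqrt{\theta_0\theta_1},\qquad0<R\le\sqrt{R_0R_1},\qquad R(0)^\nu\det B\ge\sqrt{\det A_0\det A_1}.$$

*Proof.* $(i)$ Let $\nu_+=\max(\nu,0)$. As $\sigma\downarrow0$, we have $Z(\sigma^2+\theta_0)=O(\sigma^{-\nu_+}\log(1/\sigma))$. Hence
$$\ell_p(\sigma^2+\theta_0)\le\big(\nu_+/s-2p(\{x\})+o(1)\big)\log(1/\sigma).$$
If $p$ has a stationary point, then $\ell_p$ is bounded below by Theorem 1, so $p(\{x\})\le\nu_+/(2s)$. Taking $p=\nabla G(0)$ for admissible points that include $x$ shows that $\nu>0$.

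$(ii)$ Consider
$$\theta_j^\sigma=\theta_j-2\sigma z_j^\top A_jy+\sigma^2R_j(0)\in V.$$
Near $x$, this equals $\sigma^2R_j(y/\sigma)+O(|y|^3)$. It is therefore comparable to $\sigma^2+|y|^2$ on a fixed small ball. Outside this ball, it is bounded away from zero for small $\sigma$. Thus $\theta_j^\sigma\in C$, and dominated convergence gives
$$\sigma^\nu Z(\theta_j^\sigma)\to\rho\kappa(\det A_j)^{-1/2}.$$
Here $\rho$ is the density of $m$ at $x$, and $\kappa=\int(1+|y|^2)^{-s}dy$.

Theorem 1$(v)$ provides $\zeta^\sigma\in C$ with
$$\zeta^\sigma\le\sqrt{\theta_0^\sigma\theta_1^\sigma},\qquad Z(\zeta^\sigma)=\sqrt{Z(\theta_0^\sigma)Z(\theta_1^\sigma)}.$$
Along a subsequence, $\zeta^\sigma\to\zeta$ in $V$. We have $0\le\zeta\le\sqrt{\theta_0\theta_1}$, so $\zeta\in V_2(x)$. With $B=A_\zeta$, Taylor's formula gives
$$\sigma^{-2}\zeta^\sigma(\sigma y)=a_\sigma+b_\sigma^\top y+y^\top By+o(1),$$
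locally uniformly in $y$. The left-hand side is locally bounded, so $a_\sigma$ and $b_\sigma$ are bounded. A further subsequence converges to a quadratic polynomial $R$ with $0\le R\le\sqrt{R_0R_1}$.

By Fatou's lemma, $\int R^{-s}dy\le\kappa(\det A_0\det A_1)^{-1/4}$. Finiteness forces $B\succ0$ and $\min R>0$. The integral then equals $\kappa(\min R)^{-\nu/2}(\det B)^{-1/2}$, and the result follows from $\min R\le R(0)$. ∎

**Proposition 2.** Let $\mathcal Q_\lambda$ be unimodal under Assumption 2. At every peak point $x$, the following hold.

- $(i)$ If $A\in\mathcal A$, then $A^2\in\mathcal A$.
- $(ii)$ For every unit vector $\omega$, the matrix $\Pi(\omega\omega^\top)$ is positive semi-definite, has trace one, and has rank at most $\nu$.
- $(iii)$ We have $V_3(x)=V_4(x)$.

*Proof.* Apply Lemma 2$(ii)$ with $A_0=I$ and $z_0=z_1=0$. Then $R(0)\le1$, so $\det B\ge\sqrt{\det A_1}$. In an orthonormal eigenbasis of $A_1$, the bound $R\le\sqrt{R_0R_1}$ gives $B_{ii}\le\sqrt{(A_1)_{ii}}$. Equality therefore holds in Hadamard's inequality, and
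$$A_\zeta=A_1^{1/2}.\tag{3.3}$$

$(i)$ For $v\in V_2(x)$ and small $t$, the function $\theta_0+tv$ is a peak function. By (3.3), $(I+tA_v)^{1/2}\in\mathcal A$. Differentiating twice at $t=0$ gives $A_v^2\in\mathcal A$.

$(ii)$ By $(i)$ and polarization, $\mathcal A$ contains all polynomials in any of its elements, and hence their spectral projections. Let $S\succeq0$, and let $E$ be the projection onto the negative eigenspaces of $\Pi S$. Then $\operatorname{tr}(E\,\Pi S)=\operatorname{tr}(ES)\ge0$, so $E=0$. Thus $\Pi$ preserves positive semi-definiteness. It also preserves the trace, because $I\in\mathcal A$.

Let $M=\Pi(\omega\omega^\top)$. Apply Lemma 2$(ii)$ with $\theta_1=\theta_0$ and $z_0=-z_1=t\omega$, where $t\ge1$. Letting $|y|\to\infty$ gives $B\preceq I$. Averaging the bounds at $y=\pm t\omega$ gives
$$R(0)+t^2\omega^\top B\omega\le\sqrt{1+4t^2}\le3t.$$
Since $B\in\mathcal A$, we obtain $\operatorname{tr}(BM)\le3/t$. Hadamard's inequality in an eigenbasis of $M$ yields $\det B=O(t^{-\operatorname{rank}M})$. Consequently,
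$$1\le R(0)^\nu\det B=O(t^{\nu-\operatorname{rank}M}).$$
Letting $t\to\infty$ proves the claim.

$(iii)$ For $v\in V_3(x)$, the ratio $v/\theta_0$ extends continuously to $X$, with value $0$ at $x$. Consider
$$\mathcal D=\{v\in V_3(x):\theta_0+v\ge0\},\qquad\mathcal N(v)=\{\theta_0+v=0\}.$$
Let $v_0,v_1\in\mathcal D$ and $0<t<1$. The functions $\theta_0+tv_j$ are peak functions with matrix $I$. By (3.3), the corresponding $\zeta$ belongs to $\theta_0+\mathcal D$. Taking a limit point as $t\uparrow1$, we find $v\in\mathcal D$ such that
$$\mathcal N(v)\supset\mathcal N(v_0)\cup\mathcal N(v_1).\tag{3.4}$$

Choose $v_*\in\mathcal D$ maximizing the dimension of $\operatorname{span}\{\delta_z:z\in\mathcal N(v_*)\}$. By (3.4), this span contains $\delta_z$ for every $z\in\mathcal N(v)$ and every $v\in\mathcal D$. Hence $h=-v_*$ equals $\theta_0$ on every such $\mathcal N(v)$.

Now let $v\in V_3(x)$ and $b=\max|v/\theta_0|$. Suppose that $w=bh\pm v$ is negative somewhere. Let $z$ minimize $w/\theta_0$, with value $-\mu<0$. Then $z\ne x$, $w/\mu\in\mathcal D$, and $z\in\mathcal N(w/\mu)$. It follows that $h(z)=\theta_0(z)$, so $w(z)\ge0$. This contradiction shows that $|v|\le bh$.

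If $v\ne0$, then $h$ is a non-negative element of $V_3(x)$, so its cubic term vanishes. Hence $v=O(|y|^4)$. ∎

## 4 Maximum likelihood estimation over the λ-exponential family

### 4.1 Universal bounds and extremal families

**Theorem 2.** Let $\mathcal Q_\lambda$ be unimodal under Assumptions 1 and 2.

- $(i)$ We have $|\lambda|\le2/(d+1)$ and
$$|\lambda|\le\frac{2n-d}{d(n+1)}.\tag{4.1}$$
- $(ii)$ Suppose that no non-zero $v\in V$ vanishes on a non-empty open subset of $O$. Then $n\le d(d+3)/2$.

The hypothesis in $(ii)$ holds when $T$ is analytic and $O$ is connected and dense. The Cauchy family on $\mathbb{RP}^d$ attains all three bounds.

*Proof.* $(i)$ Proposition 2$(ii)$ gives $\nu\ge1$, which is the first bound. By the Cauchy–Schwarz inequality on eigenvalues, it also gives $\|\Pi(\omega\omega^\top)\|^2\ge1/\nu$.

Let $B_1,\dots,B_k$ be an orthonormal basis of $\mathcal A$, so that $k\le n-d$. We have $\sum_j(\operatorname{tr}B_j)^2=\|\Pi I\|^2=d$. For $\omega$ uniform on the unit sphere,
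$$\frac1\nu\le\mathbb E\|\Pi(\omega\omega^\top)\|^2=\sum_j\frac{2\|B_j\|^2+(\operatorname{tr}B_j)^2}{d(d+2)}=\frac{2k+d}{d(d+2)}\le\frac{2n-d}{d(d+2)}.\tag{4.2}$$
Since $|\lambda|=2/(\nu+d)$, this is (4.1).

$(ii)$ Choose a peak point at which $\dim V_3$ is minimal. On a connected neighbourhood made of peak points, the spaces $V_3(x)$ form a smooth vector bundle. Let $x\mapsto v_x$ be a smooth section.

In a fixed chart, differentiate the identities $(\partial^\gamma v_x)(x)=0$, $|\gamma|\le2$, with respect to $x$. Since $v_x\in V_4(x)$, we find that the derivatives of the section lie in $V_3(x)$. The subspace $V_3(x)$ is therefore independent of $x$, and its elements vanish on the whole neighbourhood. Thus $V_3(x)=\{0\}$, and $n-d=\dim\mathcal A\le d(d+1)/2$. ∎

The bound (4.1) uses information at a single point. Equality nevertheless determines the entire family.

**Theorem 3.** Let $\mathcal Q_\lambda$ be unimodal under Assumptions 1 and 2, with equality in (4.1). Then there exist a simple Euclidean Jordan algebra $J$, with $\beta=\nu$ and rank $r=1+d/\nu$, and a homeomorphism $X\to\mathcal M$ that carries $\mathcal Q_\lambda$ onto the Cauchy family of $J$. Conversely, every Cauchy family satisfies these hypotheses.

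*Proof.* The converse follows from Proposition 1 and Remark 2. The direct statement is proved in Appendix A. ∎

### 4.2 The fixed-point algorithm

Let $p$ give positive weights to admissible points $x_1,\dots,x_N$. The iteration of [18] reads
$$\theta_{k+1}=\theta\Big(\sum_i\frac{p_i}{\theta_k(x_i)}\delta_{x_i}\Big).\tag{4.3}$$
Its fixed points are the stationary points. Starting from the constant function $1$, its first iterate is the estimator of [9].

**Proposition 3.** Suppose that Assumption 1 holds.

- $(i)$ If $\mathcal Q_\lambda$ is unimodal, then $\ell_p(\theta_k)\downarrow\inf\ell_p$ from every starting point. If the maximum likelihood densities form a non-empty compact subset of $C/\mathbb R_{++}$, then there is only one, and $q_{\theta_k}$ converges to it.
- $(ii)$ If $\mathcal Q_\lambda$ is not unimodal, some finitely supported probability measure on $X$ has at least two stationary densities.

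*Proof.* $(i)$ Set $u_i^k=\log(p_i/\theta_k(x_i))$ and $\pi^k=\nabla G(u^k)$. Then $u^{k+1}-u^k=\log(p/\pi^k)$ componentwise. Evaluating $\Lambda(\theta_{k+1},\cdot)$ at $u^k$ and $u^{k+1}$ gives
$$g(u^k)-KL(p,\pi^k)=\ell_p(\theta_{k+1})+\kappa_p\ge g(u^{k+1}),$$
where $KL$ is the Kullback–Leibler divergence. Both sequences thus decrease to the same limit. If this limit is $-\infty$, the first claim is proved.

Otherwise, Pinsker's inequality shows that $\varepsilon_k=|\pi^k-p|$ is square summable. Then $|u^{k+1}-u^k|=O(\varepsilon_k)$, so $|u^k|=O(\sqrt k)$. Moreover, $\liminf\sqrt k\,\varepsilon_k=0$. For each fixed $u$, convexity gives $g(u^k)-g(u)\le\varepsilon_k|u^k-u|$. Hence $g(u^k)\to\inf g$.

The minimizers of the convex analytic function $g$ form an affine subspace. Under the compactness hypothesis, this subspace is a single point modulo constant vectors. The sublevel sets of $g$ are then compact modulo constant vectors, which gives the convergence of $q_{\theta_k}$.

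$(ii)$ Theorem 1$(iii)$ fails for some $\theta$ and some $p$, which we may take finitely supported. Choose $p_0$ and a transversal hyperplane as in the proof of that theorem. On this hyperplane, put $h_0=\ell_{p_0}-\ell_{p_0}(\theta)$ and $h_1=\ell_p-\ell_p(\theta)$. At $\theta$, the Hessian of $h_0$ is positive definite, and that of $h_1$ has a negative eigenvalue.

Let $\theta'$ minimize $h_1$ on the small sphere $\{h_0=\varepsilon\}$ around $\theta$. Then $h_1(\theta')\le-b\varepsilon$ for a constant $b>0$. There is a Lagrange multiplier $\tau$ with $Dh_1(\theta')+\tau Dh_0(\theta')=0$. Since $Dh_j(\theta')[\theta'-\theta]=2h_j(\theta')+o(\varepsilon)$, we have $\tau>0$ for small $\varepsilon$. Both $\theta$ and $\theta'$ are then stationary for $(p+\tau p_0)/(1+\tau)$. ∎

### 4.3 Discussion and comparison with existing results

#### 4.3.1 The case of the exponential family

Exponential families are unimodal by concavity of the log-likelihood. The same property holds for $0<\lambda\le1$, with $q_\theta\propto\theta^{1/\lambda}$ and $\theta\in C$. Indeed, if $\theta$ satisfies (2.2) and $f=\theta'/\theta$, Jensen's inequality gives
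$$p\big(\log(q_{\theta'}/q_\theta)\big)=\lambda^{-1}p(\log f)-\log q_\theta(f^{1/\lambda})\le0.$$
Theorem 2$(ii)$ therefore reveals a discontinuity at $\lambda=0$. Any number of statistics is allowed on one side, and at most $d(d+3)/2$ on the other.

Our negative results concern the worst case over samples. They produce stationary points that are not global maximizers, and these may be saddle points. We make no claim about typical large samples or computational hardness.

#### 4.3.2 Relation to earlier work

The works [2, 8, 17] start from a symmetric space and deduce convexity of the negative log-likelihood. Theorem 3 goes in the opposite direction.

Several of our tools have classical sources. Equation (3.1) is an instance of Toland's duality [19]. Convexity of log-determinants in logarithmic weights is used in [3, 10]. The construction in Theorem 1$(v)$ is modelled on the extremal characterization of the matrix geometric mean [1].

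The number $d(d+3)/2$ also appears in Kuiper's bound for tight immersions [16], which is likewise obtained from the injectivity of second-order jets. Here that injectivity is deduced from the likelihood. Jordan algebras occur in other statistical characterizations, such as Jensen's for Gaussian covariance models [11]. In Appendix A, defining a product by third derivatives follows Koecher and Vinberg (see [7]), and the passage from power associativity to the Jordan identity goes back to [12].

## 5 Examples

### 5.1 Directional and compositional models

Take for $V$ the polynomials of degree at most two on $\mathbb S^d$, with the uniform base measure. This is the λ-deformation of the Fisher–Bingham family. It has $d(d+3)/2+d+1$ parameters, so it is unimodal for no $\lambda<0$. The same conclusion holds on the circle for trigonometric polynomials of any degree at least two.

The Dirichlet perturbation model [18, 20] has $\theta(x)=\sum_{j=0}^n\theta_jx_j$ on the simplex, with $Z(\theta)\propto\prod_j\theta_j^{-s/(n+1)}$. Coordinatewise geometric means satisfy Theorem 1$(v)$, by the Cauchy–Schwarz inequality. This model is thus unimodal for every $\lambda<0$, and Proposition 3$(i)$ applies. It has no peak point, which shows that this part of Assumption 2 cannot be dropped.

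### 5.2 Extensions and restrictions of the Student family

We now work on $\mathbb R^d$ with the Lebesgue measure, in the setting of Remark 1.

**Corollary 1.** Suppose that $T$ is smooth and that $V$ strictly contains the polynomials of degree at most two. Then $\mathcal Q_\lambda$ is not unimodal, whatever $\lambda<0$.

*Proof.* Since $(1+|x|^2)/\theta_*$ is bounded, $\mathbb R^d$ is the open subset $\{1/\theta_*>0\}$ of $X$. For $z\in\mathbb R^d$ and large $b$, consider
$$\theta_*(x)-\theta_*(z)-\nabla\theta_*(z)^\top(x-z)+b|x-z|^2.$$
This function is non-negative, has a single zero at $z$, which is non-degenerate, and exceeds $\theta_*$ outside a compact set. Hence every $z$ is a peak point.

Suppose that the family is unimodal. Any $v\in V$, minus its quadratic Taylor polynomial at $z$, lies in $V_3(z)=V_4(z)$. Thus $D^3v$ vanishes everywhere, and $V$ contains only quadratic polynomials. This is a contradiction. ∎

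For linear restrictions of the Student family, the conditions of Proposition 2 are also sufficient.

**Corollary 2.** Let $\mathcal A\subset\mathcal S^d$ be a subspace containing $I$, with orthogonal projection $\Pi$. Consider the Student distributions with $\nu>0$ degrees of freedom, free location, and inverse scale matrix in $\mathcal A$. This family is unimodal if and only if $\mathcal A$ is closed under squaring and
$$\nu\ge k:=\max_\omega\operatorname{rank}\Pi(\omega\omega^\top).$$

*Proof.* Necessity is Proposition 2, applied to the peak function $|x|^2$.

For sufficiency, write $\theta=\tau+(x-\mu)^\top A(x-\mu)$. Then $Z(\theta)\propto\tau^{-\nu/2}(\det A)^{-1/2}$, so the family is steep. For admissible points of $\mathbb R^d$ and weights $w_i=e^{u_i}$, set
$$W=\sum w_i,\qquad\bar x=W^{-1}\sum w_ix_i,\qquad S(w)=\sum w_i(x_i-\bar x)(x_i-\bar x)^\top.$$
As in Proposition 2, $\Pi$ preserves positive semi-definiteness. Moreover, $\Pi S(w)\succ0$. Otherwise, the projection $E\in\mathcal A$ onto its kernel would give a non-zero function $(x-\bar x)^\top E(x-\bar x)\ge0$ vanishing at all the points.

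The minimum in Lemma 1 is attained at $\mu=\bar x$, $\tau=\nu/(2sW)$ and $A=(2s\,\Pi S(w))^{-1}\in\mathcal A$. Up to a translation of $u$ caused by Remark 1, this gives
$$2sG=(\nu-k)\log W+\log h(w)+\text{const},\qquad h(w)=W^k\det\Pi S(w).$$
We have $\Pi S(w)=\sum w_i\Pi(x_ix_i^\top)-W^{-1}\Pi(zz^\top)$, with $z=\sum w_ix_i$. The last matrix has rank at most $k$, so $h$ is a homogeneous polynomial.

For complex $w$ with all $\operatorname{Re}w_i>0$ and real $\omega$,
$$\omega^\top S(w)\omega=\sum w_i|\omega^\top(x_i-\bar x)|^2.$$
Hence $\operatorname{Re}S(w)\succeq S(\operatorname{Re}w)$. The symmetric matrix $\Pi S(w)$ thus has positive definite real part, and $h(w)\ne0$.

A homogeneous polynomial with no zero in the product of the open right half-planes has all its non-zero coefficients of the same phase [4, Theorem 6.1]. The coefficients of $h$ are therefore non-negative, and $G$ is convex. By continuity, this extends to admissible points of $X$, and Theorem 1 applies. ∎

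The case $\mathcal A=\mathcal S^d$ recovers the classical threshold $\nu\ge1$ of [14, 15].

## 6 Conclusion

We have characterized the heavy-tailed λ-exponential families for which reweighted moment matching is a sufficient optimality condition for maximum likelihood estimation. On smooth sample spaces with a peak point, this property limits both the weight of the tails and the number of parameters. At the bound on the tails, it singles out the Cauchy families on the compact symmetric spaces of rank one.

Two questions remain open. The first is to find sharp bounds for families without peak points, such as those with $T(x)=x$ on a convex body. The second is to determine how many observations make non-optimal stationary points unlikely in a family that is not unimodal.

## Appendix A. Proof of Theorem 3

**Step 1: the equality case at a peak point.** At every peak point $x$, equality holds throughout (4.2). Thus $\dim\mathcal A=n-d$ and $V_3(x)=\{0\}$. Moreover, $\|\Pi(\omega\omega^\top)\|^2=1/\nu$ for every unit vector $\omega$. By the equality case of the Cauchy–Schwarz inequality, $E_\omega=\nu\Pi(\omega\omega^\top)$ is an orthogonal projection of rank $\nu$. It satisfies
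$$\omega^\top A\omega=\nu^{-1}\operatorname{tr}(AE_\omega)\qquad\forall A\in\mathcal A.\tag{A.1}$$

Taking $A=E_\omega$ gives $E_\omega\omega=\omega$. Taking $A=E_{\omega'}$ shows that $E_{\omega'}\omega=0$ implies $E_{\omega'}E_\omega=0$, and that $E_{\omega'}\omega=\omega$ implies $E_{\omega'}=E_\omega$.

We can therefore choose successively unit vectors $z_1,\dots,z_{r-1}$ whose projections are mutually orthogonal and sum to $I$. Counting dimensions and using equality in (4.2), we obtain
$$d=\nu(r-1),\qquad2s=\nu r,\qquad n+1=r+rd/2.\tag{A.2}$$

**Step 2: frames.** Call *frame* an admissible tuple of $r$ distinct peak points. For a frame, Lemma 2$(i)$ gives $\partial_iG\le\nu/(2s)=1/r$. These $r$ derivatives sum to one, so they all equal $1/r$. Hence
$$\Phi\Big(\sum_ia_i\delta_{x_i}\Big)=\frac1r\sum_i\log a_i+\Phi\Big(\sum_i\delta_{x_i}\Big),\qquad a_i>0.\tag{A.3}$$

We now construct frames near any peak point $x$. Put $z_r=0$. Let $R$ be a quadratic polynomial with leading matrix $A\in\mathcal A$. Suppose that $R(z_1)=0$, and that $R$ and $\nabla R$ vanish at $z_2,\dots,z_r$. We claim that $R=0$.

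Indeed, $R=y^\top Ay$, and $Az_j=0$ for $2\le j\le r-1$. Applying (A.1) to $A^2$ gives $AE_{z_j}=0$ for these $j$, so $A=E_{z_1}AE_{z_1}$. For every unit vector $\omega$ in the range of $E_{z_1}$, Equation (A.1) gives $\omega^\top A\omega=z_1^\top Az_1=0$. Thus $A=0$.

For $\sigma>0$, every $v\in V$ has a unique expression $\sigma^2a+\sigma b^\top y+v_2$, with $v_2\in V_2(x)$. The function $v_2$ is determined by $A_{v_2}$. For fixed $(a,b,v_2)$, the function $\sigma^{-2}v(\sigma y)$ converges locally in $C^1$ to $a+b^\top y+y^\top A_{v_2}y$ as $\sigma\downarrow0$.

Injectivity of a linear map is an open condition. For small $\sigma$, the peak points $x_i$ with coordinates $\sigma z_i$ therefore have the following property: no non-zero $v\in V$ vanishes at $x_1$ and vanishes together with its gradient at $x_2,\dots,x_r$. By duality, the map
$$\Psi(a,x_1,\dots,x_r)=\sum_ia_i\delta_{x_i}\in V^*$$
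is a submersion at this configuration, with $a=(1,\dots,1)$, *even when $x_1$ is held fixed*. In particular, this configuration and all nearby ones are frames.

**Step 3: an inversion formula.** Let $P=e^{r\Phi}$. This function is analytic and homogeneous of degree $r$ on $\operatorname{int}K$. By Step 2, all points of some open set are positive combinations of a frame containing $x_1$. By (A.3), $D^2P[\delta_{x_1},\delta_{x_1}]$ vanishes on this open set, and hence on all of $\operatorname{int}K$. Letting $\sigma\to0$, we obtain
$$D^2P(\eta)[\delta_x,\delta_x]=0$$
for every $\eta\in\operatorname{int}K$ and every peak point $x$.

For any frame, the map $a\mapsto DP(\sum a_i\delta_{x_i})$ is therefore affine in each variable. It is also homogeneous of degree $r-1$, so it is a combination of the monomials $\prod_{j\ne i}a_j$. Dividing by $rP$ and using (A.3), we find $\xi_1,\dots,\xi_r\in V$, depending only on the frame, such that
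$$D\Phi\Big(\sum_ia_i\delta_{x_i}\Big)=\sum_i\xi_i/a_i.\tag{A.4}$$

**Step 4: the algebra.** Fix a configuration from Step 2, and let $e$ be its image under $\Psi$. Let $\mathcal F$ be a small connected neighbourhood of it in $\Psi^{-1}(e)$. By (A.2), $\mathcal F$ is a manifold of dimension $r(d+1)-(n+1)=n+1-r$. For a point of $\mathcal F$, write $c_i=a_i\delta_{x_i}$, so that $\sum c_i=e$.

On $J=V^*$, define a scalar product and a commutative product by
$$\langle a,b\rangle=-rD^2\Phi(e)[a,b],\qquad\langle a\circ b,c\rangle=\tfrac r2D^3\Phi(e)[a,b,c].$$
The multiplication operators $L_a$ are symmetric. By (A.4), $D\Phi(\sum t_ic_i)=\sum\xi_i'/t_i$ for some $\xi_i'\in V$. Differentiating at $t=(1,\dots,1)$ gives
$$\langle c_i,\cdot\rangle=r\xi_i',\qquad\langle c_i\circ c_j,\cdot\rangle=\mathbf 1_{i=j}\,r\xi_i'.$$
Thus the $c_i$ are orthogonal idempotents. By (A.3), they are also orthonormal. Identifying $V$ with $J$ through the scalar product, we have
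$$\theta\Big(\sum_it_ic_i\Big)=\frac1r\sum_ic_i/t_i.\tag{A.5}$$

Consider the map $\mathbb R_{++}^r\times\mathcal F\to J$ given by $a=\sum t_ic_i$, at a point with distinct $t_i$. We claim that its differential is injective. The powers $a^0=e$, $a^1=a$ and $a^{j+1}=a\circ a^j$ equal $\sum t_i^jc_i$. If a tangent vector gives $\dot a=0$, all these powers have zero derivative.

Since $\langle a^j,e\rangle=\sum t_i^j$, the Vandermonde determinant gives $\dot t=0$. It then gives $\dot c_i=0$, from $\sum_it_i^j\dot c_i=0$ for $0\le j<r$. As $T$ is an immersion, the tangent vector is zero. This proves the claim.

The source has dimension $n+1$. Hence there is a non-empty open set $U\subset J$ of elements $\sum t_ic_i$ with distinct positive $t_i$. The polynomial identities
$$e\circ a=a,\qquad a^2\circ a^2=a\circ(a\circ a^2)$$
hold on $U$, and so on $J$. Differentiating the second gives
$$4L_{a^2}L_a=L_{a^3}+L_aL_{a^2}+2L_a^3.$$
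Subtracting the transpose yields $5(L_{a^2}L_a-L_aL_{a^2})=0$. Thus $J$ is a Euclidean Jordan algebra with unit $e$.

The minimal polynomial has degree $r$ on $U$. So $J$ has rank $r$, and the $c_i$ are primitive. The identity $\operatorname{tr}a=\langle a,e\rangle$ holds on $U$, hence everywhere. Our scalar product is therefore the trace form.

Since $\Psi$ is a submersion with $x_1$ fixed, the point $x_1$ covers an open set of peak points as we move in $\mathcal F$. No non-zero element of $V$ vanishes on this set, because $V_3=\{0\}$ there. The corresponding idempotents $c_1$ thus span $J$. A connected set of primitive idempotents lies in a single simple ideal, so $J$ is simple. Comparing its dimension with (A.2) gives $\beta=\nu$ and $s=\beta r/2$.

**Step 5: the sample space and the base measure.** For $a\in U$, Equations (A.3) and (A.5) give
$$\theta(a)=a^{-1}/r,\qquad F(\theta(a))=\Phi(a)-1=\tfrac1r\log\det a+\Phi(e)-1.$$
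Hence $Z(\theta)$ is a constant multiple of $(\det\theta)^{-\beta/2}$ on a non-empty open subset of $C\cap\Omega$.

Consider two measures on $J$. The first is the image of $t^{s-1}dt\,m(dx)$ under $(t,x)\mapsto t\delta_x$, for $t>0$. The second is the image of $t^{s-1}dt\,dc$ under $(t,c)\mapsto tc$. Their Laplace transforms are $\Gamma(s)Z(\theta)$ and, by (2.4), $\Gamma(s)(\det\theta)^{-\beta/2}$. These are finite and proportional on an open set, so the two measures are proportional.

Their supports therefore coincide. This means that $\delta_x=w(x)c(x)$, with $w(x)=\operatorname{tr}\delta_x>0$, for a continuous surjection $c:X\to\mathcal M$. This map is injective, since $\delta_x(1)=1$ and $T$ is injective. It is thus a homeomorphism, and $C=\Omega$.

Comparing the two measures in polar coordinates shows that $c$ carries $w^{-s}m$ to a multiple of $dc$. Finally,
$$\theta(x)^{-s}\,m(dx)=\langle\theta,c(x)\rangle^{-s}\,w(x)^{-s}\,m(dx).$$
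The map $c$ therefore carries each $q_\theta$ to the Cauchy distribution with parameter $\theta$. ∎
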